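\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Elementary Proof of the Error Bound for\\ Spectral Mixture Kernel Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gram matrix of a spectral mixture (SM) kernel on $N$ inputs can be estimated with random Fourier features, and Jung, Song and Park stated an exponential tail bound for the spectral norm of the error. Such bounds are normally taken from the matrix Bernstein inequality, whose sharp form is proved through Lieb's concavity theorem. Moreover, a direct application gives the prefactor $2N$ rather than the stated $N$. We give a short, self-contained proof of the full bound. Lieb's theorem is replaced by two elementary steps: (1) a differential inequality bounds the Taylor remainder of the trace exponential from both sides, and (2) the two sides together exchange each random summand for its variance. No trace inequality or concentration theorem is assumed. The result holds at every error level, with the prefactor $N$ and a slightly better exponent.
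\end{abstract}

\section{Introduction}

The cost of training a Gaussian process is dominated by operations on its $N\times N$ Gram matrix, which is therefore often replaced by a random matrix of low rank. The spectral mixture (SM) kernel of Wilson and Adams \citep{wilson} is well suited to this. Its spectral density is a Gaussian mixture, so random Fourier features \citep{rahimi} can be drawn from each component separately.

Jung et al.\ \citep{jung} built a variational inference method on this estimator and developed it further in \citep{jung22}. The main guarantee of the first paper, \citep[Proposition 1]{jung}, is a tail bound for the error in the spectral norm. The main text of \citep{jung} does not include a proof. However, its exponent is exactly the one produced by the standard argument of Lopez-Paz et al.\ \citep{lopezpaz} and Tropp \citep{tropp15}, in which one bounds the summands and their variance and then applies the matrix Bernstein inequality \citep{tropp12}.

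That argument is short only because the difficulty lies in the inequality it quotes. The usual proof of the inequality needs Lieb's concavity theorem \citep{lieb}, the operator monotonicity of the logarithm, and the monotonicity of the trace exponential. It also treats the two ends of the spectrum by a union bound, and so gives twice the probability stated in \citep{jung}.

We prove the stated bound without these tools. The only noncommutative calculation is to differentiate a matrix exponential in an eigenbasis and apply the Cauchy--Schwarz inequality to rows. This yields (1) a two-sided Taylor bound for the trace exponential, from which we obtain (2) a rule that replaces each summand by its variance. The factor of two is recovered from the fact that the cosine of a Gaussian variable has variance at most $1/2$.

\section{Preliminaries}

All matrices are real. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $A\preceq B$ when $B-A$ is positive semidefinite.

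\subsection{Spectral Mixture (SM) Kernel}

For $q=1,\dots,Q$, fix a weight $w_q>0$, a mean $\mu_q\in\mathbb R^D$ and a covariance $\Sigma_q\succeq0$. The SM kernel is
\begin{equation}\label{eq:sm}
k_{\mathrm{SM}}(\tau)
=\sum_{q=1}^Q w_q\,e^{-2\pi^2\tau^T\Sigma_q\tau}\cos(2\pi\mu_q^T\tau)
=\sum_{q=1}^Q w_q\E_{s\sim\mathcal N(\mu_q,\Sigma_q)}\cos(2\pi s^T\tau).
\end{equation}
Given inputs $x_1,\dots,x_N\in\mathbb R^D$, its Gram matrix $K=K_{\mathrm{SM}}(X,X)$ has entries $K_{jk}=k_{\mathrm{SM}}(x_j-x_k)$.

The sampling rule of \citep{jung} corresponds to $\Sigma_q=\mathrm{diag}(\sigma_q^2)$, and the kernel formula printed there corresponds to $\Sigma_q=\sigma_q\sigma_q^T$. We cover both conventions. As the unbiasedness asserted in \citep{jung} requires, the kernel and the samples use the same $\Sigma_q$.

\subsection{Random Fourier Feature (RFF) Estimator}

Draw independent spectral points $s_{q,i}\sim\mathcal N(\mu_q,\Sigma_q)$ for $1\le q\le Q$ and $1\le i\le m_q$, where each $m_q\ge1$. Each point contributes two columns to the feature matrix $\Phi=\Phi^{\mathrm{SM}}_{s}(X)$, with $j$-th entries $\sqrt{w_q/m_q}\,\cos(2\pi s_{q,i}^Tx_j)$ and $\sqrt{w_q/m_q}\,\sin(2\pi s_{q,i}^Tx_j)$. The estimator is thus
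\begin{equation}\label{eq:rff}
\hat K=\Phi\Phi^T=\sum_{q=1}^Q\sum_{i=1}^{m_q}\frac{w_q}{m_q}Z(s_{q,i}),
\qquad Z(s)_{jk}=\cos\big(2\pi s^T(x_j-x_k)\big),
\end{equation}
and $\E\hat K=K$ by Eq.~\eqref{eq:sm}. The matrix $Z(s)$ is the Gram matrix of $N$ unit vectors in the plane. It is positive semidefinite with trace $N$, so $0\preceq Z(s)\preceq NI$.

\subsection{Derivative of the Matrix Exponential}

Integrating the derivative of $r\mapsto e^{r(A+hH)}e^{(1-r)A}$ over $[0,1]$ gives Duhamel's formula
\[
e^{A+hH}-e^A=h\int_0^1e^{r(A+hH)}He^{(1-r)A}\,dr .
\]
For $A=\mathrm{diag}(a_1,\dots,a_N)$, it follows that
\begin{equation}\label{eq:der}
\frac{d}{dh}\Big|_{h=0}\big(e^{A+hH}\big)_{jk}=L_{jk}H_{jk},
\qquad
0\le L_{jk}:=\int_0^1e^{ra_j+(1-r)a_k}\,dr\le\frac{e^{a_j}+e^{a_k}}2 ,
\end{equation}
where the last inequality is the convexity of the scalar exponential.

\section{Error Bound for SM Kernel Approximation}

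This section presents 1) the error bound, 2) the deterministic estimate on which it rests, and 3) the passage from that estimate to independent sums. The three propositions are proved in full in the supplementary material at the end of the paper. Throughout, $g(t)=e^t-1-t\ge0$.

\subsection{Tail Bound for the Estimated Gram Matrix}

The error of the estimator in Eq.~\eqref{eq:rff} is controlled by the size of the weights and by the smallest number of spectral points given to a component.

\begin{proposition}\label{prop:main}
Let $W_0=\big(\sum_{q=1}^Qw_q^2\big)^{1/2}$ and $m_0=\min_q m_q$. For every $\epsilon>0$,
\[
\Pr\Big(\norm{\hat K-K}\ge\epsilon\Big)
\le N\exp\left(\frac{-3\epsilon^2m_0}{W_0N\big(6\norm K+2\epsilon\big)}\right).
\]
\end{proposition}

The statement in \citep{jung} is made for small $\epsilon$ and has $4\epsilon$ in place of $2\epsilon$. Its right-hand side is larger, so it follows from Proposition~\ref{prop:main}.

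\subsection{Two-Sided Taylor Bound for the Trace Exponential}

We measure the error through the trace exponential, and so we need to know how $\tr e^B$ changes when one summand is added to $B$.

\begin{proposition}\label{prop:taylor}
Let $B$ and $H$ be symmetric $N\times N$ matrices with $\norm H\le1$. For every $t\ge0$,
\begin{equation}\label{eq:taylor}
0\;\le\;\tr e^{B+tH}-\tr e^B-t\tr(He^B)\;\le\;g(t)\tr(H^2e^B).
\end{equation}
\end{proposition}

The reason is that $\tr(H^2e^{B+tH})$ dominates both the second derivative of $\tr e^{B+tH}$ and its own first derivative. One calculation with Eq.~\eqref{eq:der} gives both facts.

\subsection{Replacement of Random Summands by Their Variances}

The two sides of Eq.~\eqref{eq:taylor} are used one after the other. The upper bound takes a random summand out of the exponent, so that it can be averaged. The lower bound then puts the average back into the exponent.

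\begin{proposition}\label{prop:replace}
Let $H_1,\dots,H_M$ be independent random symmetric $N\times N$ matrices with $\E H_i=0$ and $\norm{H_i}\le1$. For every $t\ge0$,
\[
\E\tr\exp\Big(t\sum_{i=1}^MH_i\Big)\le\tr\exp\Big(g(t)\sum_{i=1}^M\E[H_i^2]\Big).
\]
\end{proposition}

Here the variances are added as matrices before any norm is taken. For this reason Proposition~\ref{prop:main} involves $\norm K$, and not the norms of the $Q$ component Gram matrices.

\section{Related Work}

Exponential bounds for sums of random matrices have been obtained from the Golden--Thompson inequality \citep{aw,oliveira}, from Lieb's theorem \citep{tropp12,tropp15}, and from exchangeable pairs \citep{mackey,paulin}. The method of Ahlswede and Winter \citep{aw} leads to the sum of the norms of the variances. Oliveira \citep{oliveira} obtains the norm of their sum, with larger constants. Mackey et al.\ \citep{mackey} avoid deep trace inequalities, but their Bernstein inequality gives $9\norm K+6\epsilon$ where \citep{jung} has $6\norm K+4\epsilon$. The required constants are due to Tropp \citep{tropp12}, whose argument contains the inequality of Proposition~\ref{prop:replace} and derives it from Lieb's theorem. Our contribution to that inequality is only the proof, which uses a two-sided bound on the summands where Tropp needs a one-sided bound.

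The ingredients of this proof have precedents. The lower bound in Eq.~\eqref{eq:taylor} is a case of Klein's inequality, and the upper bound can also be deduced from the Golden--Thompson inequality. The comparison of logarithmic and arithmetic means in Eq.~\eqref{eq:der} is used for matrix concentration by Paulin et al.\ \citep{paulin}. Bounding a Taylor remainder through a differential inequality is familiar from Bach's self-concordant analysis \citep{bach}. Among expansions of the trace exponential, the closest are those of Bacry et al.\ \citep{bacry}, who use stochastic calculus in continuous time, and Tropp \citep{tropp26}, who combines Lindeberg's replacement method with Stahl's theorem to obtain finer Gaussian comparisons. In contrast, we replace each summand by a deterministic matrix, for which Eq.~\eqref{eq:der} is enough.

For random features, our bound on the norm of the variance follows \citep{lopezpaz,tropp15}, and the variance of a single entry is studied by Sutherland and Schneider \citep{sutherland}. Using the trace of the variance to lower the prefactor is the intrinsic dimension method of Minsker \citep{minsker}. We use it with the shifted hyperbolic cosine of Martinez-Taboada and Ramdas \citep{mtr}. Their Corollary 5.3, together with Eqs.~\eqref{eq:norm} and \eqref{eq:trace} below, would also give Proposition~\ref{prop:main}, but that corollary is again proved through Lieb's theorem.

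\section{Conclusion}

We proved the error bound of Jung et al.\ for every $\epsilon>0$, with the prefactor $N$ and with $4\epsilon$ improved to $2\epsilon$. The proof uses the spectral theorem, calculus in one variable, and the inequalities of Cauchy--Schwarz and Markov. The sampling strategy and the approximate natural gradient of \citep{jung} do not depend on this bound and are not treated here.

\section{Broader Impact}

This work changes no algorithm. Since Propositions~\ref{prop:taylor} and \ref{prop:replace} make no reference to kernels, they may make other guarantees for randomized matrix approximation easier to teach and to verify.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Proposition~\ref{prop:taylor}}

For $p=0,1,2$, let $f_p(t)=\tr(H^pe^{B+tH})$. Fix $t$, and write all matrices in an orthonormal eigenbasis $u_1,\dots,u_N$ of $B+tH$, with eigenvalues $a_1,\dots,a_N$. By Eq.~\eqref{eq:der},
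\[
f_p'(t)=\sum_{j,k}L_{jk}\,(H^p)_{jk}\,H_{jk}.
\]
In particular, $f_0'=f_1$ and $f_1'\ge0$. For $p=1,2$,
\[
f_p'(t)\le\sum_je^{a_j}\sum_k\big|(H^p)_{jk}H_{jk}\big|
\le\sum_je^{a_j}\norm{H^pu_j}\norm{Hu_j}
\le\sum_je^{a_j}\norm{Hu_j}^2=f_2(t).
\]
The first inequality uses $L_{jk}\le(e^{a_j}+e^{a_k})/2$ and the symmetry in $j$ and $k$, the second is Cauchy--Schwarz, and the third uses $\norm H\le1$.

The case $p=2$ says that $e^{-t}f_2(t)$ is nonincreasing. The case $p=1$ then gives
\[
0\le f_0''(t)\le f_2(t)\le e^tf_2(0)\qquad(t\ge0).
\]
Integrating twice from $0$ yields Eq.~\eqref{eq:taylor}. \qed

\subsection{Proof of Proposition~\ref{prop:replace}}

For a fixed symmetric matrix $B$ and each index $l$,
\begin{equation}\label{eq:step}
\E\tr e^{B+tH_l}\;\le\;\tr e^B+g(t)\tr\big(\E[H_l^2]\,e^B\big)\;\le\;\tr e^{B+g(t)\E[H_l^2]}.
\end{equation}
The first inequality is the expectation of the upper bound in Eq.~\eqref{eq:taylor}, since $\E H_l=0$. The second is the lower bound, with $\E[H_l^2]$ and $g(t)$ in place of $H$ and $t$. Now let
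\[
T_l=\E\tr\exp\Big(t\sum_{i\le l}H_i+g(t)\sum_{i>l}\E[H_i^2]\Big).
\]
Conditioning on $H_1,\dots,H_{l-1}$ and applying Eq.~\eqref{eq:step} gives $T_l\le T_{l-1}$. Hence $T_M\le T_0$, which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

If $N=1$, then $\hat K=K$, so assume $N\ge2$. Set
\[
R=\frac{W_0N}{m_0},\qquad v=\frac{\norm K}{R},\qquad
A_{q,i}=\frac{w_q}{Rm_q}Z(s_{q,i}),\qquad H_{q,i}=A_{q,i}-\E A_{q,i},
\]
and write $\Delta=\sum_{q,i}H_{q,i}=(\hat K-K)/R$ and $V=\sum_{q,i}\E[H_{q,i}^2]$.

\paragraph{Variance.}
Since $w_q/m_q\le W_0/m_0$, we have $0\preceq A_{q,i}\preceq I$. Therefore $-I\preceq H_{q,i}\preceq I$, and $\E[H_{q,i}^2]\preceq\E[A_{q,i}^2]\preceq\E A_{q,i}$. Summing gives
\begin{equation}\label{eq:norm}
0\preceq V\preceq K/R\preceq vI .
\end{equation}
For a scalar Gaussian variable $\xi\sim\mathcal N(\alpha,\beta^2)$,
\[
2\Var(\cos\xi)=1+e^{-2\beta^2}\cos2\alpha-2e^{-\beta^2}\cos^2\alpha\le1,
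\]
because $\cos2\alpha\le2\cos^2\alpha$. Every entry of $Z(s_{q,i})$ is such a cosine, and $\tr\E[H_{q,i}^2]$ is the sum of the variances of the entries of $A_{q,i}$. As $W_0\le\sum_qw_q=K_{11}\le\norm K$, we obtain
\begin{equation}\label{eq:trace}
\tr V\le\frac{N^2}{2R^2}\sum_{q=1}^Q\frac{w_q^2}{m_q}
\le\frac{N^2W_0^2}{2R^2m_0}=\frac{NW_0}{2R}\le\frac{Nv}2 .
\end{equation}

\paragraph{Exponential moment.}
Let $t\ge0$. On $[0,v]$, the convex function $\lambda\mapsto e^{g(t)\lambda}$ lies below its chord. Summing over the eigenvalues of $V$ and using Eqs.~\eqref{eq:norm} and \eqref{eq:trace},
\[
\tr e^{g(t)V}\le N+\frac{\tr V}{v}\big(e^{g(t)v}-1\big)\le\frac N2\big(e^{g(t)v}+1\big).
\]
In $\tr e^{t\Delta}+\tr e^{-t\Delta}$, an eigenvalue of $\Delta$ of largest modulus contributes at least $e^{t\norm\Delta}$. The others contribute at least $2(N-1)\ge N$ in total. Proposition~\ref{prop:replace}, applied to the $H_{q,i}$ and to their negatives, now gives
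\begin{equation}\label{eq:mgf}
\E e^{t\norm\Delta}\le2\tr e^{g(t)V}-N\le Ne^{g(t)v}.
\end{equation}

\paragraph{Tail.}
Put $\delta=\epsilon/R$ and $t=\delta/(v+\delta/3)\in(0,3)$. Since $n!\ge2\cdot3^{n-2}$ for $n\ge2$,
\[
g(t)\,v\le\frac{t^2v}{2(1-t/3)}=\frac{t\delta}2 .
\]
By Markov's inequality and Eq.~\eqref{eq:mgf},
\[
\Pr\Big(\norm{\hat K-K}\ge\epsilon\Big)
\le Ne^{g(t)v-t\delta}\le Ne^{-t\delta/2}
=N\exp\left(\frac{-3\epsilon^2}{R\big(6\norm K+2\epsilon\big)}\right).
\]
Substituting $R=W_0N/m_0$ completes the proof. \qed

\end{document}
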